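# When More Data Is Easier to Fit: The Sample Cost of Large Initialization in Representing Linear Models via ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ReLU network with two hidden neurons is known to learn a linear target $a^Tx$ from $O(d)$ Gaussian samples, provided gradient descent starts at a small scale $\sigma$. We determine what a large scale costs. We train both layers from the symmetric initialization with zero output, and show that the sample complexity is $d\sigma^2/\|a\|$ up to logarithmic factors. Below this threshold the neurons freeze, and the training loss stays near half its initial value forever, even when there are far more samples than parameters. Above it, gradient descent crosses a long plateau and then converges linearly to the planted weights. Adding data therefore turns an optimization failure into an exact fit. Near the threshold, sampling fluctuations dominate the population gradient, so the trajectory cannot be followed by concentration alone. We control it with a friction inequality, which shows that the kinks of the empirical loss make every turn of the neurons dissipate a definite amount of loss.

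## 1 Introduction

### 1.1 Motivation

The identity $t=\mathrm{ReLU}(t)-\mathrm{ReLU}(-t)$ makes linear targets a basic test of end-to-end training. Tinaz, Xie and Soltanolkotabi [1] analyzed this problem for two neurons. They found that the suboptimal stationary points of the population loss form two rays of non-strict saddles. They also proved that gradient descent (GD) avoids these rays with $n\ge Cd$ samples, if $\sigma^2$ is a small multiple of $\|a\|$.

The condition on $\sigma$ might appear to be a convenience. The network has only $2d+2$ parameters, the labels are noiseless, and increasing $\sigma$ changes neither the model nor the loss. We therefore ask:

> *Does a larger initialization only delay the learning of a linear target, or does it have to be paid for in samples?*

It has to be paid for in samples, in proportion to $R=\sigma^2/\|a\|$. Our contributions are the following.

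- **Failure below the threshold.** If $Cd\le n\le dR/\log^9n$, the neurons turn by an angle of only $O(1/R)$ over infinite time, and the training data are never fitted.
- **Success above the threshold.** If $n\ge CdR\log R$, GD recovers the planted weights. We determine the length of the preceding plateau up to logarithmic factors.
- **A friction inequality.** We bound the loss that must be spent to turn the neurons. The bound uses the roughness of the empirical loss, and it applies where the empirical gradient is far from its mean.

### 1.2 Problem Formulation

**Data Model.** The inputs $x_1,\dots,x_n$ are i.i.d. $\mathcal N(0,I_d)$, and $y_i=a^Tx_i$ for a fixed $a\ne0$.

**Network Model.** With $\phi=\mathrm{ReLU}$, the predictor is $f(x)=v_1\phi(w_1^Tx)-v_2\phi(w_2^Tx)$.

**Training Loss.** Let $\widehat{\mathbb E}$ denote the sample average, and put
$$\widehat{\mathcal L}=\tfrac12\widehat{\mathbb E}(f(x)-a^Tx)^2,\qquad \mathcal L=\tfrac12\mathbb E(f(x)-a^Tx)^2 .$$
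We run full-batch GD on $\widehat{\mathcal L}$ over $(v_1,v_2,w_1,w_2)$, with step size $\mu$ and the convention $\phi'(0)=0$.

**Initialization.** We use the symmetric initialization [2, 3], which keeps the initial output at zero for every scale:
$$w_1^{(0)}=w_2^{(0)}=\sigma\omega,\qquad v_1^{(0)}=v_2^{(0)}=\sigma .$$
Here $\omega$ is any unit vector independent of the data with $|\omega^Ta|\le\|a\|/2$. A uniformly random direction qualifies with probability at least $1-2e^{-d/8}$.

Throughout, $c$ and $C$ are positive numerical constants whose values may change between occurrences.

## 2 Landscape Analysis: Why does the scale matter?

For $v_1,v_2>0$ the predictor depends only on $u_j=v_jw_j$. Let $\theta$ be the angle between $u_1$ and $u_2$. Then
$$\mathcal L=\tfrac14\|a\|^2+\tfrac14\|u_1-u_2-a\|^2-J,\qquad J=\frac{\|u_1\|\|u_2\|}{2\pi}(\sin\theta-\theta\cos\theta).\tag{1}$$
The saddles of [1] are the points $u_1=(t+1)a$, $u_2=ta$ with $t(t+1)>0$. By (1), they lie in a $d$-dimensional *valley* $u_1-u_2=a$. Far out in this valley, the network fits the target on one half-space and outputs zero on the other. The small term $J$ supplies a slope back toward the origin.

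On finitely many samples, this slope can vanish. Call a sample *dead* if it activates neither neuron, and *split* if it activates exactly one.

**Theorem 1 (Empirical landscape).** *Suppose that $v_1,v_2>0$, that $u_1-u_2=a$, and that $(u_1^Tx_i)(u_2^Tx_i)>0$ for all $i$. Then the point is a local minimum of $\widehat{\mathcal L}$. Almost surely, this applies to every saddle listed above.*

*Proof.* The activation patterns are locally constant. Dead samples therefore contribute a constant, and all other samples have zero residual. At a saddle, the product in the hypothesis equals $t(t+1)y_i^2>0$. ∎

A large initialization enters the valley with $\theta\asymp1/R$, so about $n/R$ samples are split. If this number is much smaller than $d$, one expects a small rotation to make them all activate both neurons, at which point learning stops. If it is much larger than $d$, one expects the slope to survive. Our main result confirms both expectations.

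## 3 Main Result: Sample Complexity of the Gradient Descent Trajectory

In both theorems, $R=\sigma^2/\|a\|\ge C$ and $0<\mu\le c/\sigma^2$.

**Theorem 2 (Failure).** *Suppose that $Cd\le n\le dR/\log^9n$. With probability at least $1-Cn^{-2}-C\exp(-cd/\log^4n)$, every iterate satisfies*
$$\|u_j^{(\tau)}-\sigma^2\omega\|\le C\|a\|\quad(j=1,2),\qquad \min\big(\widehat{\mathcal L}^{(\tau)},\mathcal L^{(\tau)}\big)\ge\|a\|^2/5 .$$
*Moreover, $(u_1^{(\tau)},u_2^{(\tau)})$ converges to a point of the valley.*

**Theorem 3 (Success).** *Suppose that $n\ge CdR\log R$, and put $\bar\mu=\mu\|a\|$. With probability at least $1-C\exp(-cd/\log^CR)$, both losses exceed $\|a\|^2/5$ for $\tau\le cR^2/\bar\mu$, and there is $T\le R^2\log^C(R)/\bar\mu$ such that*
$$\|u_1^{(\tau)}-a\|^2+\|u_2^{(\tau)}+a\|^2\le C(1-c\bar\mu)^{\tau-T}\|a\|^2\qquad\text{for all }\tau\ge T.$$

Together, the theorems place the threshold at $n=\widetilde\Theta(d\sigma^2/\|a\|)$. The failure in Theorem 2 is underfitting, and neither more iterations nor smaller steps remove it. At a fixed initialization, it can be caused simply by measuring the labels in units that make $\|a\|$ small.

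The results leave a polylogarithmic gap, and their probability bounds require $d$ to exceed a power of the logarithms involved. We have not optimized the constants. We also do not treat two independently drawn large neurons, for which the point of entry into the valley depends on the data.

## 4 Related Work

**Linear targets and small ReLU networks.** The closest work is [1], which draws the two neurons independently at a small scale. We use its model, its population formulas and its bookkeeping for the imbalance between layers. The equal-norms observation behind (4) below also comes from its landscape proof. Tsikouras et al. [4] study which representation of a linear teacher is selected at larger widths. Li et al. [5] classify the population stationary points for a two-neuron teacher, and Cheridito et al. [6] do so for affine targets with scalar input. Boursier and Flammarion [7] find a threshold in the opposite direction to ours: from small initialization, wide networks cease to interpolate noisy labels when the sample becomes large.

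**Initialization scale.** Large initializations produce lazy training [2]. They can increase sample complexity by changing which interpolant is selected [8], and they can cause grokking in the presence of weight decay [9]. In those mechanisms the training data are fitted. Here the scale determines how many samples are needed to fit the training data at all. We know of no earlier result that determines such a threshold.

**Empirical and population landscapes.** For smooth losses, nondegenerate stationary points persist under sampling [10]. Jin et al. [11] show that sampling can create shallow local minima, and avoid them by smoothing. We instead determine when unmodified GD is caught by such minima.

**Tools.** The emergence of dry friction from a rough energy is a known idea in mechanics; see Mielke [12]. Our high-dimensional version uses Pajor's counting lemma [13]. The net argument for Lemma 4 is of the kind used for random hyperplane tessellations [14]. The failure proof uses the Rademacher–Menshov decomposition and Young's inequality for paths [15].

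## 5 Overview and Key Ideas of the Proof

Above the threshold, the trajectory has three phases.

1. **Entry.** The difference $u_1-u_2$ approaches $a$, while the midpoint barely moves.
2. **Sliding.** The midpoint shrinks along the valley. Friction prevents it from turning toward the saddles.
3. **Convergence.** The loss is now lower than anywhere near the accessible saddles, and descent continues to the planted solution.

Below the threshold, the second phase never starts.

### 5.1 Notation

Rescale so that $\|a\|=1$. Put
$$\epsilon=d/n,\qquad\lambda=\log(1/\epsilon),\qquad\delta=\epsilon\lambda,\qquad\eta=\mu R.$$
The constants in the theorems are chosen so that $\epsilon$, $\eta$ and $1/R$ are sufficiently small. In Theorem 3, so is $\delta R$.

Write $u=(u_1,u_2)$, $u^*=(a,-a)$, $\bar s=s/\|s\|$, and
$$z=\tfrac12(u_1+u_2),\quad h=u_1-u_2,\quad e=h-a,\quad Q=\theta^3\|z\|^2,\quad b_j=\|w_j\|^2-v_j^2.$$
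For an input $x$, let $y=a^Tx$, $p=u_1^Tx$, $q=u_2^Tx$ and $r=\phi(p)-\phi(q)-y$. Let $\alpha=1\{p>0\}$ and $\beta=1\{q>0\}$. The empirical gradient in $u$ is $g=(g_1,g_2)$, where
$$g_1=\widehat{\mathbb E}[r\alpha x],\qquad g_2=-\widehat{\mathbb E}[r\beta x].$$
Set $\psi=r(\alpha-\beta)$ and $G=g_1+g_2=\widehat{\mathbb E}[\psi x]$. Only split samples contribute to $G$. A superscript $+$ denotes the next iterate, and $\Delta$ denotes a one-step increment.

### 5.2 Uniform concentration

**Lemma 4 (Thin wedges).** *With probability at least $1-Ce^{-d}$, we have $\|\widehat{\mathbb E}xx^T\|\le2$ and the following. For all nonzero $s,s'$ at angle $\vartheta$, with $I=1\{s^Tx>0\ge s'^Tx\}$ and $\chi\in\{1,1\{y>0\},1\{y<0\}\}$,*
$$|(\widehat{\mathbb E}-\mathbb E)I|+\|(\widehat{\mathbb E}-\mathbb E)[\chi Ixx^T]\|\le C(\sqrt{\vartheta\delta}+\delta).$$
*In particular, $\widehat{\mathbb E}I+\|\widehat{\mathbb E}[Ixx^T]\|\le C(\vartheta+\delta)$.*

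We work on this event from now on. For a unit vector $\nu$, put $\zeta(\nu)=\frac12(\widehat{\mathbb E}-\mathbb E)[y^21\{\nu^Tx\le0\}]$.

**Lemma 5 (Loss and slope).** *Let $u_1,u_2\ne0$, and assume $\|h\|\le4$ in (b)–(d).*

- *(a) $|\widehat{\mathcal L}-\mathcal L|\le C\sqrt\delta(1+\|h\|^2)$.*
- *(b) If both neurons are within angle $D\le1$ of $\nu$, then $|\widehat{\mathcal L}-\mathcal L-\zeta(\nu)|\le C(\sqrt{D\delta}+\delta+\sqrt\delta\|e\|^2)$.*
- *(c) $z^TG\ge cQ-C(\sqrt{\theta\delta}+\delta)$.*
- *(d) If $\theta\ge\pi/2$, then $\|g\|\ge c\|u-u^*\|$.*

These lemmas are proved in Appendices B.1 and B.2.

### 5.3 Descent and imbalance

Call $\mathcal D=\mu\sum_j\|u_j\|\|g_j\|^2$ the *dissipation* of a step.

**Lemma 6 (One step).** *Suppose that $v_j>0$, $0<\|u_j\|\le6R$, $|b_j|\le\|u_j\|$ and $\|h\|\le4$. Then $\|g\|\le C$, $v_j^+>0$, $\|\Delta u_j\|\le C\mu\|u_j\|\|g_j\|$ and $|\Delta b_j|\le C\mu\mathcal D$. Moreover,*
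$$\widehat{\mathcal L}^+\le\widehat{\mathcal L}-\tfrac14\mathcal D+C\mu\delta^2(\|u_1\|+\|u_2\|)\min(\|e\|,\|u-u^*\|)^2.\tag{2}$$

**Lemma 7 (Valley dynamics).** *Suppose also that $|b_j|\le1$, $\delta R\le1$ and $C\le\|z\|\le5R$. Then*
$$\|G\|+|z^TG|\le C/\|z\|,\qquad\|g\|\le C(\|e\|+1/\|z\|),\qquad\|\Delta z\|\le C\mu,$$
$$\|e^+\|\le(1-\mu\|z\|/2)\|e\|+C\mu,\qquad\|z^+\|=\|z\|-\mu z^TG+O(\mu\|g\|).$$

Both are proved in Appendix B.3.

### 5.4 Overview of the *entry* and *sliding* phases

Lemma 5(c) makes $z$ shrink as long as it stays away from the line through $a$. The difficulty is to keep it away. Near the threshold, the population slope has order $R^{-2}$, while the transverse fluctuations of $G$ have order $\sqrt{\epsilon/R}\approx R^{-1}$.

We exploit the discontinuities of $G$. Let $\xi_i(u)$ equal $\alpha_i$ if $y_i>0$, and $\beta_i$ if $y_i<0$. Define
$$P(u)=\frac1n\sum_i|y_i|\,\xi_i(u)\,x_i .$$
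In the valley, $G+P$ varies slowly, up to a small error. Each jump of $P$ therefore creates a gradient, which dissipates loss. The next lemma shows that these jumps cannot be made to cancel along any route. Let $\operatorname{dist}(u,u')=\max_j\angle(u_j,u_j')$.

**Lemma 8 (Friction).** *There is a constant $K\ge1$ such that the following holds with probability at least $1-Ce^{-d}$. Every finite sequence $u^0,\dots,u^m$ with all $|a^T\bar u_j^k|\le0.7$ and $\operatorname{dist}(u^0,u^m)\ge1/20$ satisfies*
$$\sum_{k=1}^m\Big(\|P(u^k)-P(u^{k-1})\|^2+\operatorname{dist}(u^k,u^{k-1})^2\Big)\ge\epsilon\lambda^{1-K}.$$

Friction holds the direction in place until the radius reaches $\rho=\epsilon^{-1/2}\lambda^K$. Put $\gamma=1/\min(R,\rho)$.

**Lemma 9 (Sliding).** *Assume the hypotheses of Theorem 3 and the event of Lemma 8. There are a constant $c_1>0$ and a time $\tau_1\le CR^2/\mu$ at which*
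$$\|z\|\le4/\gamma,\qquad\widehat{\mathcal L}\le\tfrac14-3c_1\gamma+\zeta(\omega).$$
*Up to this time, $v_j>0$, $\|h\|\le4$, $|b_j|\le C\mu$, and the total dissipation is at most $C$.*

The proofs are in Appendices B.4 and B.5.

### 5.5 Overview of the *convergence* phase

We need the loss to concentrate more sharply at just three fixed directions:
$$|\zeta(\omega)|,\ |\zeta(a)|,\ |\zeta(-a)|\le c_1\gamma/2.\tag{3}$$
Write $\Gamma=\frac14-\widehat{\mathcal L}$. The following is proved in Appendix B.6.

**Lemma 10 (Below the saddles).** *Assume (3), $u_1,u_2\neq0$, $\Gamma\ge2c_1\gamma$ and $\|z\|\le5/\gamma$. Then $\|h\|\le4$ and $\min_j\|u_j\|\ge c\gamma$. If $\theta\le\pi/2$, then also*
$$Q\ge\Gamma\log^{-C}(1/\gamma),\qquad z^TG\ge cQ,\qquad\|e\|^2\le C(Q+\sqrt\delta).$$

### 5.6 Overview of the failure proof

Pushing a few samples out of the split region can bring others into it, so we must exclude an avalanche of any duration. As long as few samples have changed their activations, those samples are nearly orthogonal and interact weakly. This bounds the 2-variation of the trajectory. A trajectory of bounded 2-variation, in turn, can reach only a few samples. Appendix C.2 closes this loop.

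## Appendix A: Useful Calculations

### A.1 Population loss and gradient

The identity $\mathbb E[\phi(p)\phi(q)]=\frac1{2\pi}\|u_1\|\|u_2\|(\sin\theta+(\pi-\theta)\cos\theta)$ gives (1) and
$$\nabla_{u_1}\mathcal L=\tfrac12(u_1-a)-\tfrac1{2\pi}\big((\pi-\theta)u_2+\sin\theta\,\|u_2\|\bar u_1\big).$$
For $\nabla_{u_2}\mathcal L$, exchange the indices and replace $a$ by $-a$. The vector $\|u_2\|\bar u_1+\|u_1\|\bar u_2$ has norm $2\|z\|$, so
$$z^T(\nabla_{u_1}\mathcal L+\nabla_{u_2}\mathcal L)\ge\tfrac1\pi(\theta-\sin\theta)\|z\|^2\ge cQ.\tag{4}$$
Projecting the residual onto linear functions gives $\mathcal L\ge\frac12\|h/2-a\|^2$.

Let $h_\perp$ be the component of $h$ orthogonal to $z$. Then $\|z\|\|h_\perp\|=\|u_1\|\|u_2\|\sin\theta$. If $\|h\|\le4\le\|z\|$, it follows that
$$\|u_j\|\asymp\|z\|,\qquad\theta\asymp\|h_\perp\|/\|z\|,\qquad J\asymp Q\le C/\|z\|.\tag{5}$$
If $\theta\le\pi/2$, then $\|u_1\|\|u_2\|\le2\|z\|^2$, and
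$$\|z\|\ge\|h\|/2,\qquad J\le CQ,\qquad\|h_\perp\|\le2(Q\|z\|)^{1/3}.\tag{6}$$

### A.2 Variation of sequences

For a sequence $F$ on an integer interval $I$, let $\mathrm{Var}_s(F;I)^s$ be the supremum of $\sum_k\|F(t_k)-F(t_{k-1})\|^s$ over increasing times in $I$. This quantity is superadditive over adjacent intervals. Write $\operatorname{osc}_I$ for maximum minus minimum on $I$.

If $F$ has at most $n$ coordinates, then
$$\Big(\sum_i(\operatorname{osc}_IF_i)^2\Big)^{1/2}\le C\log n\cdot\mathrm{Var}_2(F;I).\tag{7}$$
Indeed, keep only the at most $2n$ times that realize the coordinate extrema, and partition this list dyadically. Every increment is a sum of at most two dyadic increments from each of $O(\log n)$ levels. Each level contributes at most $2\mathrm{Var}_2(F;I)$.

We also use Young's inequality [15] in its discrete form. For matrices $N$, vectors $F$, an interval $I=[t,t']$ and $1\le s<2$,
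$$\Big\|\sum_{t\le\tau<t'}(N(\tau)-N(t))\Delta F(\tau)\Big\|\le\frac C{2-s}\mathrm{Var}_s(N;I)\mathrm{Var}_s(F;I).$$
If $N(0)=0$, superadditivity shows that the partial sums $Y$ of $N\Delta F$ satisfy
$$\mathrm{Var}_2(Y)\le\mathrm{Var}_s(Y)\le\frac C{2-s}\mathrm{Var}_s(N)\mathrm{Var}_s(F).\tag{8}$$

## Appendix B: Proof of Key Lemmas

### B.1 Uniform concentration (Lemma 4)

The bound on $\|\widehat{\mathbb E}xx^T\|$ is standard. Take an $\epsilon^3$-net of the sphere with at most $e^{4d\lambda}$ points. For fixed $s,s'$ and a unit vector $\nu$, polar coordinates in the plane of $s,s'$ give $\mathbb E[I(\nu^Tx)^{2m}]\le\vartheta C^mm!$. Bernstein's inequality and a union bound, with $\nu$ in a $1/4$-net, prove the claim for all pairs of net points.

Now let $s_0$ be the net point nearest to $\bar s$. A sample on which their activations differ satisfies $|s_0^Tx|\le\epsilon^2$ or $|(\bar s-s_0)^Tx|\ge\epsilon^2$.

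For a fixed $s_0$, the probability of having $6d$ samples of the first kind is at most $\binom n{6d}\epsilon^{12d}\le\epsilon^{6d}$. This permits a union bound over the net. There are at most $2n\epsilon^2\le2d$ samples of the second kind.

Rounding $s$ and $s'$ thus affects at most $16d$ samples. The Gaussian operator norm bound and a union bound show that every such set has $\|\sum x_ix_i^T\|\le Cd\lambda$. Rounding therefore changes the empirical terms by $O(\delta)$. It changes the population terms by $O(\epsilon^3)$. ∎

### B.2 Loss and slope (Lemma 5)

Put $I_t=1\{(u_2+th)^Tx>0\}$. Then $f=h^Tx\int_0^1I_t\,dt$, so
$$r^2=y^2-2y\,h^Tx\int I_t\,dt+(h^Tx)^2\iint I_sI_t\,ds\,dt.$$
Both $I_s$ and $I_s-I_sI_t$ are indicators covered by Lemma 4. This proves (a).

For (b), replace $I_t$ and $I_sI_t$ by $1\{\nu^Tx>0\}$. Each difference is a signed sum of at most three wedges of angle at most $2D$. The resulting expression is $y^21\{\nu^Tx\le0\}+(e^Tx)^21\{\nu^Tx>0\}$, and (b) follows.

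For (c), on the wedge $p>0\ge q$ we have $\psi\,z^Tx=(p-y)(p-h^Tx/2)$, together with
$$p=h^Tx\int I_t\,dt,\qquad p^2=(h^Tx)^2\int2(1-t)I_t\,dt.$$
Thus $\psi\,z^Tx$ restricted to this wedge is a bounded combination of bounded quadratic forms times the indicators $I_t(1-I_0)$. These wedges have angle at most $\theta$. The wedge $q>0\ge p$ is symmetric. Apply Lemma 4 and (4).

For (d), inequality (4) gives $\|z\|\le C\|\nabla\mathcal L\|$. Since $\pi-\theta\le\frac\pi2\sin\theta$ and $\|u_j\|\sin\theta\le2\|z\|$, the gradient formula then gives $\|u-u^*\|\le C\|\nabla\mathcal L\|$. Write
$$r=[\phi(p)-\phi(y)]-[\phi(q)-\phi(-y)],$$
and express each bracket as an integral along a segment. Lemma 4 yields $\|g-\nabla\mathcal L\|\le C\sqrt\delta\|u-u^*\|$, which proves (d). ∎

### B.3 One step and valley dynamics (Lemmas 6 and 7)

Since $|r|\le|h^Tx|+|y|$, we have $\|g\|\le C$. The updates are $\Delta w_j=-\mu v_jg_j$ and $\Delta v_j=-\mu w_j^Tg_j$. Hence
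$$\Delta u_j=-\mu M_jg_j+\mu^2(u_j^Tg_j)g_j,\qquad M_j=v_j^2I+w_jw_j^T,\tag{9}$$
and $\Delta b_j=\mu^2(v_j^2\|g_j\|^2-(w_j^Tg_j)^2)$. Both $v_j^2$ and $\|w_j\|^2$ lie between $\|u_j\|/2$ and $2\|u_j\|$. This proves everything in Lemma 6 except (2).

Write $\Delta r=\alpha\Delta p-\beta\Delta q+k_1-k_2$. By convexity, $0\le k_1\le|\Delta p|$, and $k_1=0$ unless $\alpha$ changes. When $\alpha$ changes,
$$r\le\phi(-p)+e^Tx\le|\Delta p|+|e^Tx|.$$
The symmetric statements hold for $k_2$ and $-r$. We also have $|r|\le\sum_j|(u_j-u_j^*)^Tx|$.

Neuron $j$ turns by at most $C\mu\|g_j\|$. Expanding the square and applying Lemma 4 to the samples whose activation changes gives
$$\Delta\widehat{\mathcal L}\le g^T\Delta u+C\|\Delta u\|^2+C\min(\|e\|,\|u-u^*\|)\sum_j(\mu\|g_j\|+\delta)\|\Delta u_j\|.$$
Here $g^T\Delta u\le-(\frac12-C\mu)\mathcal D$ and $\|\Delta u\|^2\le C\eta\mathcal D$. The arithmetic–geometric mean inequality now gives (2).

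For Lemma 7, Lemma 4 and (5) bound the second moment matrix of the split samples by $C/\|z\|$. On those samples, $|z^Tx|\le|h^Tx|/2$. This bounds $G$ and $z^TG$. On samples that activate both neurons, $r=e^Tx$. Therefore both $g_1$ and $-g_2$ equal
$$e/2+O(\sqrt\delta\|e\|+1/\|z\|).$$

The matrix $M_j$ is a $C$-Lipschitz function of $(u_j,b_j)$ on the region $|b_j|\le\|u_j\|$. So (9) becomes
$$\Delta u_j=-\mu\|z\|(I+\bar z\bar z^T)g_j+O(\mu\|g_j\|).$$
The sum and difference of these two equations give the remaining claims. ∎

### B.4 Friction (Lemma 8)

We may assume $d\ge6$. Call the sum in the lemma the *cost*. Put $\varrho=\lambda^3\epsilon$, and fix an angular $\epsilon$-net with at most $e^{2d\lambda}$ points. Around each net point $\nu$, consider the cap of angular radius $3\varrho$.

**Step 1: Counting patterns in a cap.** Define
$$\mathcal S(\nu)=\Big\{S\subset[n]:\ |S|\le d,\ \sum_{i\in S}(\nu^Tx_i)^2\le C_0\varrho^2\lambda^3d\Big\}.$$
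If a unit vector $s$ in the cap and $\nu$ have different activations at $x_i$, then $|\nu^Tx_i|\le|(s-\nu)^Tx_i|$. By Lemma 4, we can therefore choose $C_0$ with the following property. Given two points of the cap, any set of at most $d$ samples, on each of which one of the points disagrees with $\nu$, belongs to $\mathcal S(\nu)$.

Put $\pi_i=\lambda^{-3}(1+(\nu^Tx_i)^2/\varrho^2)^{-1}$. By Chernoff's bound, $\sum_i\pi_i\le Cd$ except with probability $e^{-\lambda^3d}$. We may assume this at every net point. For $S\in\mathcal S(\nu)$, the arithmetic–geometric mean inequality gives $\prod_{i\in S}\pi_i^{-1}\le(C\lambda^6)^d$. Consequently,
$$|\mathcal S(\nu)|\le(C\lambda^6)^d\prod_i(1+\pi_i)\le\lambda^{7d}.$$

Pajor's lemma states that a finite family of sets shatters at least as many sets as it has members. A set shattered by the activation patterns of the cap has at most $d$ elements, and some point of the cap disagrees with $\nu$ on all of them. It therefore lies in $\mathcal S(\nu)$. Hence $\xi$ takes at most $\lambda^{14d}$ values on a product of two caps.

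**Step 2: Cancellations are rare.** Consider a sequence in the product of the caps around $\nu_1$ and $\nu_2$. Call sample $i$ *fresh* at the first step that changes $\xi_i$. Put $\kappa=\lambda^{-80}$. Call a step *bad* if some nonempty set $T\in\mathcal S(\nu_1)\cup\mathcal S(\nu_2)$ of its fresh samples satisfies
$$n^2\|\Delta P\|^2\le\kappa^2d\sum_{i\in T}y_i^2.$$
We claim that no such sequence has $m_0=\lceil\lambda\rceil$ bad steps.

Fix $\nu_1,\nu_2$, and condition on the projections of all samples onto $\operatorname{span}(a,\nu_1,\nu_2)$. This determines the labels and both families $\mathcal S(\nu_j)$. Fix disjoint nonempty sets $T_1,\dots,T_{m_0}$ from these families. Reveal the samples outside their union first, and then reveal $T_1,T_2,\dots$ in order. Let $U_l$ be the set revealed before $T_l$.

Let $E_l$ be the event that the restriction of $\xi$ to $U_l$ takes at most $\lambda^{14d}$ values on the caps, and that two of these values $\xi,\xi'$ and some choice of signs satisfy
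$$\Big\|\sum_{i\in U_l}|y_i|(\xi_i-\xi_i')x_i+\sum_{i\in T_l}\pm|y_i|x_i\Big\|^2\le\kappa^2d\sum_{i\in T_l}y_i^2.$$
Given the past, the second sum has at least $d-3$ independent Gaussian coordinates of variance $\sum_{T_l}y_i^2$. Bounding their density gives
$$\Pr(E_l\mid\text{past})\le\lambda^{28d}2^d(C\kappa)^{d-3}\le\lambda^{-11d}.$$

If there were $m_0$ bad steps, their sets $T_l$ would make every $E_l$ occur, because samples that are fresh later do not change earlier. A union bound over the sets and the net points bounds the probability by
$$e^{4d\lambda}\big(2\lambda^{7d}\lambda^{-11d}\big)^{m_0}\le e^{-d}.$$

**Step 3: Summing the cost.** Cut the given sequence into excursions, each ending when it first reaches distance at least $\varrho$ from its start. It suffices to prove that an excursion with displacement $D$ costs at least $\epsilon\lambda^{-C}D$, since these displacements sum to at least $1/20-\varrho$.

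If the longest step has length $s\ge\epsilon$, then $D\le\varrho+s\le2\lambda^3s$. The term $s^2$ alone suffices.

Otherwise, $D\le2\varrho$ and the excursion lies in a product of two caps. By symmetry, suppose that $u_1$ turns by $\vartheta\ge\varrho$. Let $W$ be the set of inputs on which its initial and final activations differ. Polar integration gives $\mathbb E[1_Wxx^T]\succeq\frac\vartheta\pi(I-\nu\nu^T)$, where $\nu$ bisects the two directions. Since $W$ is symmetric up to a null set, Lemma 4 yields
$$\sum_{x_i\in W,\ y_i>0}y_i^2\ge cn\varrho=c\lambda^3d.$$

Let $F_k$ be the sum of $y_i^2$ over the fresh samples with $y_i>0$ at step $k$. Then $\sum_kF_k\ge c\lambda^3d$. By Lemma 4, each step has at most $C\lambda d$ such samples, and $F_k\le C\lambda d$. Bad steps thus account for at most $C\lambda^2d$ of the sum.

At any other step, let $T$ consist of the $d$ samples with the largest labels among those counted by $F_k$, or all of them if there are fewer. Then $T\in\mathcal S(\nu_1)$ and $\sum_Ty_i^2\ge cF_k/\lambda$. The excursion therefore costs at least
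$$\frac{\kappa^2d}{n^2}\cdot c\lambda^2d\ge\epsilon\lambda^{-C}D.\qquad∎$$

### B.5 Entry and sliding (Lemma 9)

**Entry.** Wherever Lemma 7 applies, it gives
$$\|z^+\|\|e^+\|\le(1-\mu\|z\|/2)\|z\|\|e\|+C\mu\|z\|.$$
Let $\tau_0=\lceil4\eta^{-1}\log R\rceil$. By induction, up to this time we have $\|e\|\le1$ and $\|z-R\omega\|\le C\mu\tau_0\le1$. The error terms in (2) sum to at most $C\delta^2\log R\le1$, so $\sum\mathcal D\le C$ and $|b_j|\le C\mu$.

From $\tau_0$ onward, for as long as Lemma 7 applies, the recursion gives
$$\|e\|+\|g\|\le C/\|z\|,\qquad\big|\Delta\|z\|\big|\le C\mu/\|z\|.\tag{10}$$
At $\tau_0$, both neurons are within angle $C/R$ of $\omega$, and $J\ge c/R$ by (5). Since $\delta R$ is small, Lemma 5(b) gives
$$\widehat{\mathcal L}^{(\tau_0)}\le\tfrac14-c/R+\zeta(\omega).\tag{11}$$
If $R\le3\rho$, take $\tau_1=\tau_0$.

**Sliding.** Otherwise, let $\tau_1$ be the first later time at which $\|z\|\le\rho$, $\|z\|\ge2R$ or $\angle(z,\omega)\ge1/10$. Before $\tau_1$ we have $\theta\asymp1/\|z\|$. Lemma 5(c) gives
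$$z^TG\ge c/\|z\|,\qquad\|g\|\ge c/\|z\|^2.\tag{12}$$
By (10) and (12), the error term in (2) is at most $C(\delta R)^2\mathcal D$. Hence $\Delta\widehat{\mathcal L}\le-\mathcal D/8$, which preserves the bounds on total dissipation and imbalance.

Lemma 7 and the arithmetic–geometric mean inequality give
$$\Delta\|z\|\le-c\mu/\|z\|+C\mu\|z\|\|g\|^2.$$
Thus $\|z\|+C\widehat{\mathcal L}$ decreases by at least $c\mu/R$ per step. It follows that $\|z\|\le R+C$ and $\tau_1\le CR^2/\mu$.

**The direction cannot escape.** By (1), (5) and Lemma 5(a), the loss falls by at most $C\sqrt\delta$ during this phase. Therefore
$$\mu\sum_{\tau_0\le\tau<\tau_1}\|g\|^2\le C\sqrt\delta/\rho=C\epsilon\lambda^{1/2-K}.\tag{13}$$

Define $A(u)=\frac1n\sum_iA_ix_i$, where $A_i$ is $p_i$ clipped to $[0,y_i]$ if $y_i>0$, and $q_i$ clipped to $[0,|y_i|]$ if $y_i<0$. For $y_i>0$, we have $A_i-y_i\xi_i=(p_i-y_i)1\{0<p_i<y_i\}$. Its absolute difference from $\psi_i$ is
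$$(p_i-y_i)_+,\qquad(y_i-p_i)_+,\qquad q_i+y_i,\qquad0$$
in the activation states $(1,0)$, $(1,1)$, $(0,1)$, $(0,0)$, respectively. Each is at most $|e^Tx_i|$. The case $y_i<0$ is symmetric.

These differences are supported on the wedges of the pairs $(u_1,u_2)$, $(u_1,u_1-a)$ and $(u_2,u_2+a)$. All three have angle $O(1/\|z\|)$. The derivative of $A$ involves only the last two. Lemma 4, (10) and (12) therefore give
$$\|G-A+P\|\le C\|e\|/\|z\|\le C\|g\|,\qquad\|\Delta A\|+\operatorname{dist}(u^+,u)\le C\mu\|g\|.$$

Put $N=\lceil1/\mu\rceil$. Between times $t$ and $t+N$ in this phase, the change in $P$ and the angular displacement are each at most
$$C\Big(\|g^{(t)}\|+\|g^{(t+N)}\|+\mu\sum_{t\le\tau<t+N}\|g^{(\tau)}\|\Big).$$
Keep every $N$th iterate, and average over the $N$ possible offsets. By Cauchy–Schwarz, some offset gives a sequence of cost at most $C\mu\sum\|g\|^2$. By (10), the omitted end pieces turn by only $O(1/\rho)$. If $z$ had reached angle $1/10$ from $\omega$, Lemma 8 would contradict (13).

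The phase therefore ends with $\|z\|\le\rho$. By (10), the final passage from radius $2\rho$ to radius $\rho$ takes at least $c\rho^2/\mu$ steps. By (12), each lowers the loss by at least $c\mu/\rho^3$. Combining this with (11) proves the lemma. ∎

### B.6 Below the saddles (Lemma 10)

We first use only the weaker assumptions $\Gamma\ge c_1\gamma$ and $\|z\|\le6/\gamma$. Lemma 5(a) and $\mathcal L\ge\frac12\|h/2-a\|^2$ give $1/2\le\|h\|\le4$. By (1),
$$\Gamma+\|e\|^2/4\le J+C\sqrt\delta.\tag{14}$$

Let $\theta\le\pi/2$. Then (6) and (14) give the stated bound on $e$, and also $\theta\le CQ^{1/3}$. If $\Gamma\ge C'\sqrt\delta$ for a sufficiently large constant $C'$, they give $Q\ge c\Gamma$.

Otherwise, $\sqrt\epsilon\lambda^{-K}\le\gamma\le C\sqrt\delta$. Hence $\log(1/\gamma)\asymp\lambda$ and $\Gamma\le\gamma\lambda^{K+1}$. Suppose that $Q<\gamma\lambda^{-6K-6}$. Then $\|e\|\le C\delta^{1/4}$, and (6) gives $\|h_\perp\|\le C\lambda^{-2K-2}$. Both neurons are thus within angle $C\lambda^{-2K-2}$ of the same vector in $\{a,-a\}$. Lemma 5(b) and (3) yield
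$$\Gamma\le c_1\gamma/2+C\gamma\lambda^{-1/2},$$
a contradiction. This proves the lower bound on $Q$ in both cases.

In particular, $Q\ge\sqrt\epsilon\lambda^{-C}$. The error $C(Q^{1/6}\sqrt\delta+\delta)$ in Lemma 5(c) is then negligible compared with $Q$, so $z^TG\ge cQ$.

Finally, assume the full hypotheses and suppose that $\|u_2\|<c\gamma$. Replace $u_2$ by $\|u_2\|\bar u_1$. For small $c$, this changes the loss by at most $c_1\gamma$, so the weaker assumptions still hold. But now $Q=0$, a contradiction. The same argument applies to $u_1$. ∎

## Appendix C: Proof of Main Theorems

### C.1 Proof of Theorem 3

By Bernstein's inequality, (3) fails with probability at most $6e^{-cn\gamma^2}$. If $\epsilon\le R^{-2}$, then $n\gamma^2\ge d$. Otherwise, $n\gamma^2\ge d\lambda^{-2K}\ge d/(2\log R)^{2K}$. This gives the stated probability.

We show by induction that, from $\tau_1$ onward,
$$\Delta\widehat{\mathcal L}\le-\mathcal D/8,\qquad\|z\|\le5/\gamma.\tag{15}$$
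As long as this holds, $\Gamma\ge2c_1\gamma$ and $\sum\mathcal D\le C$. Lemma 10 then gives $|b_j|\le C\mu\le\|u_j\|$, so Lemma 6 applies.

**Descent.** Suppose that $\theta\le\pi/2$. We have $\min_j\|u_j\|/\|z\|^2\ge c\gamma$, by Lemma 10 if $\|z\|\le4$ and by (5) otherwise. Hence $\mathcal D\ge c\mu\gamma Q^2$. The error in (2) is at most $C\mu\gamma^{-1}\delta^2(Q+\sqrt\delta)$. Since $\gamma,Q\ge\sqrt\epsilon\lambda^{-C}$, its ratio to $\mathcal D$ is at most $\sqrt\epsilon\lambda^C$.

If $\theta\ge\pi/2$, then $\|u_j\|\le\|h\|\le4$. Lemma 5(d) gives $\mathcal D\ge c\mu\gamma\|u-u^*\|^2$, while the error is at most $C\mu\delta^2\|u-u^*\|^2$. In both cases, the first part of (15) follows.

**Radius.** When $\|z\|\ge3/\gamma$, Lemmas 7 and 10 give
$$\Delta\|z\|\le-c\mu Q+C\mu\|g\|\le C\mu\|g\|^2/Q\le\mathcal D\log^C(1/\gamma).$$
These increases sum to less than $1/\gamma$. A step from a smaller radius has length at most one. This closes the induction.

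**Rate.** Note that $\widehat{\mathcal L}\le C\|u-u^*\|^2$. While $\widehat{\mathcal L}\ge1/8$, the two lower bounds on $\mathcal D$ give
$$\Delta\Gamma\ge\mu\gamma\Gamma^2\log^{-C}(1/\gamma).$$
Summing the times needed to double $\Gamma$ shows that $\widehat{\mathcal L}\le1/8$ by a time $T\le R^2\log^C(R)/\mu$.

After $T$, (14) gives $J\ge c$. Thus $c\le\|u_j\|\le C$, by (5) and $J\le\|u_1\|\|u_2\|/2$. Lemmas 5(d) and 10 now give $\|g\|\ge c\|u-u^*\|$ for every $\theta$. Since also $\|g\|^2\le C\widehat{\mathcal L}$, we obtain
$$\|g\|^2\asymp\|u-u^*\|^2\asymp\widehat{\mathcal L}.$$
Linear convergence follows from (15).

Finally, (10) keeps $\|z\|$ in $[R/2,2R]$ for the first $cR^2/\mu$ steps. By (1), (5) and Lemma 5(a), both losses exceed $1/5$ during that time. ∎

### C.2 Proof of Theorem 2

Put $\ell=\log n$ and $k=\lfloor d/\ell^4\rfloor$. The hypothesis gives $R\ge\ell^9$. We may assume that $k$ is large, since otherwise the probability bound is vacuous. Let $X_S$ be the matrix with rows $x_i^T$ for $i\in S$.

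With the stated probability, Lemma 4 and the following hold:

1. $\|X_SX_S^T/d-I\|\le C\ell^{-3/2}$ whenever $|S|\le k+1$.
2. At most $k/2$ samples satisfy $R|\omega^Tx_i|\le\ell^4$.
3. $\min_i|y_i|\ge n^{-3}$ and $\max_i|\omega^Tx_i|\le C\sqrt\ell$.

The first follows from Gaussian singular value bounds and a union bound. The second follows from Chernoff's bound, since the expected count is at most $d/\ell^5$. The third is a union bound.

Fix $T$. Let $S$ be the set of samples whose activation state differs from its initial state at some time up to $T$. Our induction hypothesis is that, on $[0,T]$,
$$|S|\le k,\qquad\mathrm{Var}_2(u)\le\ell,\qquad\|e\|\le1,\qquad|b_j|\le1,\qquad v_j>0.$$
This holds at $T=0$. We prove it at $T+1$, with the stronger bound $\mathrm{Var}_2(u)\le C$. Variations below are taken on $[0,T+1]$, and sums over steps run up to $T$.

**Step 1: Dissipation.** Split samples belong to $S$. Writing $\psi=(\psi_i)_{i\in S}$, property 1 gives
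$$\|G\|\asymp\sqrt d\,\|\psi\|/n\le C\epsilon.$$
It also shows that both $g_1$ and $-g_2$ equal $e/2+O(\sqrt\delta\|e\|+\|G\|)$. In particular, $\|e\|\le C\|g\|$.

Thus (2) gives $\Delta\widehat{\mathcal L}\le-c\eta\|g\|^2$, and
$$\eta\sum\|g\|^2\le C,\qquad\mathrm{Var}_1(b_j)\le C\mu.\tag{16}$$
Put $M_0=I+\omega\omega^T$. Since $M_j=RM_0+O(\ell)$, equation (9) gives $\|e^+\|\le(1-\eta/2)\|e\|+C\eta\epsilon$. Hence $\|e\|\le1$ persists, and $\|e\|\le C\epsilon$ after $\lceil2\lambda/\eta\rceil$ steps.

From then until $T$, we have
$$\widehat{\mathcal L}=\tfrac12\widehat{\mathbb E}[y^21\{\omega^Tx\le0\}]+O(\epsilon).$$
Indeed, the samples in $S$ contribute $O(\epsilon)$, and all others keep their initial state. Use descent on this interval, and use $\|G\|\le C\epsilon$ for the initial steps and the last step. This yields
$$\eta\sum\|G\|^2\le C\epsilon.\tag{17}$$

The map $H(e)=\|e\|e$ satisfies $\|e-e'\|^2\le2\|H(e)-H(e')\|$. Its one-step increments are at most $C\eta\|g\|^2$. Therefore (16) also gives $\mathrm{Var}_2(e)\le C$.

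**Step 2: Path length.** Call a time *quiet* if $\|g\|\le n^{-5}$. By (16), the other steps have total length at most $Cn^5$.

At a quiet time, Step 1 shows that every sample that is not dead has $|r_i|\le n^{-3}/2$. Suppose that the dead sets at two successive quiet times differ. By property 3, some prediction has changed by at least $n^{-3}/2$, so $u$ has moved by at least $cn^{-7/2}$. The one quiet step in between accounts for only $O(n^{-5})$ of this. The quiet times therefore form at most $Cn^{17/2}$ runs with a constant dead set.

Within a run, let $V$ be the loss of the samples that are not dead. Step 1 gives $0\le V\le Cn\|g\|^2$. Between successive quiet times, $V$ falls by at least $c\eta\|g\|^2$, so $\sqrt V$ falls by at least $c\eta\|g\|/\sqrt n$. The quiet steps of a run thus have total length at most $C\sqrt n$. Altogether,
$$\mathrm{Var}_1(u)\le Cn^9.\tag{18}$$

**Step 3: The effect of training both layers.** Put $N_j=I-RM_0M_j^{-1}$. By (9),
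$$\Delta u_j=-\eta M_0g_j+N_j\Delta u_j+O(\mu\eta\|g\|^2).$$
The matrix $N_j$ starts at zero and is $C/R$-Lipschitz in $(u_j,b_j)$.

Take $s=2-1/\ell$. We have $\mathrm{Var}_2(u)\le\ell+1$, so Hölder's inequality and (18) give $\mathrm{Var}_s(u)\le C\ell$. Consequently, $\mathrm{Var}_s(N_j)\le C\ell/R$.

Define $B\in\mathbb R^S$ by $B(0)=0$ and $\Delta B=-\eta\epsilon\psi/2$. By (8) and (16),
$$z-R\omega=\tfrac1dM_0X_S^TB+Y,\qquad\mathrm{Var}_2(Y)\le C\ell^3/R.\tag{19}$$
Properties 1 and 3 give $\|X_SM_0X_S^T/d-I\|\le C\ell^{-3/2}$. Hence
$$X_S(z-R\omega)=B+F,\qquad\mathrm{Var}_2(F)\le C\ell^{-3/2}\mathrm{Var}_2(B)+C\sqrt d\,\ell^3/R.\tag{20}$$

**Step 4: Each sample pushes only a bounded amount.** Let $m_i=|\psi_i|+|e^Tx_i|$ when sample $i$ is split, and $m_i=0$ otherwise. At a split time,
$$z^Tx_i=\psi_i+\tfrac12|h^Tx_i|\pm e^Tx_i,\qquad\text{so}\qquad\big|z^Tx_i-|y_i|/2\big|\le2m_i.$$

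For a time interval $I$, put $t_i(I)^2=\eta\epsilon\sum m_i^2$, with the sum over the steps in $I$. Steps with $m_i>t_i(I)$ change $B_i$ by at most $t_i(I)$ in total.

Consider the first and last split times in $I$ with $m_i\le t_i(I)$, if there are any. Between them, $z^Tx_i$ changes by at most $4t_i(I)$. The step at the last one changes $B_i$ by at most $t_i(I)$. By (20), the increment of $B_i$ over $I$ therefore has absolute value at most
$$6t_i(I)+\operatorname{osc}_IF_i.$$

The quantities $t_i(I)^2$ are additive in $I$. By property 1, (16) and (17),
$$\sum_it_i([0,T+1])^2\le C\eta\epsilon\sum_\tau\Big(\frac{n^2}d\|G\|^2+d\|e\|^2\Big)\le Cd.$$
Square the increment bound, and sum over $i$ and over any partition. Using (7) and (20), we obtain
$$\mathrm{Var}_2(B)\le C\sqrt d+C\ell\,\mathrm{Var}_2(F)\le C\sqrt d+C\ell^{-1/2}\mathrm{Var}_2(B).$$
Thus $\mathrm{Var}_2(B)\le C\sqrt d$. Equation (19) and the bound on $\mathrm{Var}_2(e)$ now give $\mathrm{Var}_2(u)\le C$.

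**Step 5: Few samples are reached.** Suppose that a set $S'$ of $k+1$ samples has changed state by time $T+1$. By property 2, at least $k/2$ of them have a preactivation that oscillates by at least $\ell^4$. Applying (7) to $X_{S'}u_1$ and $X_{S'}u_2$ gives
$$k\ell^8/2\le C\ell^2d\,\mathrm{Var}_2(u)^2\le C\ell^2d.$$
This contradicts the choice of $k$, and completes the induction.

We conclude that $\|u_j-R\omega\|\le C$ at all times. By (1), (5) and Lemma 5(a), both losses are at least $\frac14-C/R-C\sqrt\delta\ge\frac15$. The bound (18) is uniform in $T$, so $u$ converges. Finally, $e\to0$ by (16), so the limit lies in the valley. ∎
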